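\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\df}{\mathrm d}
\newcommand{\Df}{\mathrm D}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cV}{\mathcal V}
\newcommand{\eps}{\varepsilon}

\title{Simulation of SPDE Bridges with Multiplicative Noise\\ and a Fully Observed Terminal State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
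\maketitle

\begin{abstract}
Let $X$ solve a parabolic system driven by multiplicative space-time white noise. The linear part is the Dirichlet Laplacian on an interval, or $-(-\Delta)^\nu$ on the $d$-dimensional torus with $\nu\in\mathbb N$ and $2\nu>d$. The noise coefficient is smooth and uniformly invertible, and is bounded together with its derivatives. The drift is locally Lipschitz and non-explosive. We construct a guided process whose law is, for almost every $y$, equivalent on all of $[0,T]$ to the law of $X$ given the entire state $X_T=y$, and we give the likelihood ratio up to a constant. Pieper-Sethmacher, van der Meulen and van der Vaart proved such a theorem for finite-dimensional observations, additive noise and bounded drift, under a comparison assumption on densities. For the equations above, all four restrictions are removed. Our guiding term contains finitely many nonlinear corrections. For the scalar heat equation with bounded drift we show that some correction is needed: the linear guiding term gives a law singular to the bridge, unless the derivative of the noise coefficient vanishes along $y$.
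\end{abstract}

\noindent\textbf{Keywords:} Guided process; Infinite-dimensional diffusion bridge; Multiplicative noise; SPDE bridge; Stochastic Allen--Cahn equation; Stochastic heat equation

\section{Introduction}

We study stochastic partial differential equations (SPDEs)
\begin{equation}\label{spde}
\df X_t=[AX_t+F(t,X_t)]\,\df t+\sigma(X_t)\,\df W_t,\qquad X_0=x_0,
\end{equation}
for an $\R^k$-valued field on a $d$-dimensional domain $D$. Here $A$ is an elliptic operator of order $2\nu>d$, $W$ is a cylindrical Wiener process on $L^2(D;\R^k)$, and $\sigma(x)$ is multiplication by the matrix $\sigma(x(\xi))$, $\xi\in D$. The \emph{diffusion bridge} $X^\star$ is the process $X$ on $[0,T]$ conditioned on $X_T=y$. Our aim is to obtain weighted samples of $X^\star$ by solving another SPDE forward in time.

In finite dimensions there is an established method for this. The bridge has the additional drift $\sigma\sigma^\top\Df_x\log h$, where $h$ is an intractable transition density. One replaces $h$ by a Gaussian density $g$, obtains a \emph{guided process} $X^\circ$, and corrects by a likelihood ratio \cite{DH,SMZ,BMS}. The difficulty is to prove that the two laws remain equivalent at time $T$.

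For SPDEs with additive noise, Goldys and Maslowski \cite{GM06,GM08} construct the Ornstein--Uhlenbeck bridge and combine it with Girsanov's theorem to represent transition densities. Guided processes were defined in \cite{PMVa}, with equivalence before time $T$. The closest work to ours is that of Pieper-Sethmacher, van der Meulen and van der Vaart \cite{PMV}. Their Theorem 3.4 gives equivalence on $[0,T]$ for the conditioning $LX_T=y$. It requires that $L$ has finite rank, that the noise is additive, that $F$ is bounded, and that $h/g\to1$ uniformly in space. Their Section 8 leaves the case $L=I$ open. Later work treats noisy observations \cite{PAM} and generative models with additive noise \cite{PP}. Baker et al.\ \cite{Baker} allow state-dependent noise and learn the additional drift from simulations. We know of no earlier guided process that is proved equivalent to a fully observed SPDE bridge with multiplicative noise.

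\subsection{Contribution}

Our main result, Theorem \ref{thm:main}, provides such a process for the equations of Assumption \ref{ass} and almost every $y$. It covers systems, unbounded reactions such as that of the Allen--Cahn equation, and the whole range $2\nu>d$ in which solutions are functions. No transition density is assumed or used. For constant $\sigma$ and bounded $F$, the process and its weight are those of \cite{PMV} with $L=I$.

Multiplicative noise creates an obstruction that has no finite-dimensional counterpart. Heuristically, at time $T-\tau$ about $\tau^{-\theta}$ modes are being steered, where $\theta=d/(2\nu)$. Freezing the noise coefficient at $\sigma(y)$ causes a squared relative error of order $\tau^{1-\theta}$ in each of them. The resulting Girsanov energy $\int_0\tau^{-2\theta}\df\tau$ already diverges for the heat equation. Theorem \ref{thm:sing} makes this rigorous for the scalar heat equation with bounded drift.

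The proof of the main result has two ingredients. First, we solve the equation for $\log h$ approximately, by an iteration around the Ornstein--Uhlenbeck bridge. Each step gains a power of $T-t$, so after finitely many steps the defect is integrable. Second, we identify the weighted guided process with the bridge without a reference measure for $X_T$. For this we replace $X_T$ by two auxiliary observations: a coarse one that estimates $\sigma(X_T)$, and a fine one whose noise level is that estimate.

Several ideas are borrowed. Order-by-order expansions of $\log h$ are used in finite dimensions in \cite{AS}. Approximate solutions of flow equations, and reference measures with a nonlinear drift, appear in singular SPDEs and Euclidean field theory \cite{Duch,GMe,BG}. Freezing the noise coefficient on a short final interval is the device of \cite{FP}. Step 2 of Lemma \ref{lem:finite} is a version of the It\^o--Tanaka trick \cite{FGP}.

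\subsection{Outline}

Section \ref{sec:prelim} defines the guided process and Section \ref{sec:main} states the results. Sections \ref{sec:mh} and \ref{sec:ex} contain a sampler and examples. The proofs occupy Sections \ref{sec:p1}--\ref{sec:p3}. Appendix \ref{app} shows that the comparison assumption can also be dropped in the original setting of \cite{PMV}.

\subsection{Frequently used notation}

\paragraph{General} The space $H=L^2(D;\R^k)$ has inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. The supremum norm is $\|\cdot\|$ and the $L^1$ norm is $\|\cdot\|_1$. For scalar $f$ we put $\langle f\rangle=\int_Df\,\df\xi$. The norm $\|K\|_\diamond$ of an operator is the larger of its norms on $L^1$ and $L^\infty$, so that $\|K^*\|_\diamond=\|K\|_\diamond$. The kernel of $K$ is $K(\xi,\xi')$, and $K^\Delta(\xi)=K(\xi,\xi)$. The sign $\lesssim$ hides a constant factor.

\paragraph{Operators and processes} We write $\Lambda=-A$, $S_t=e^{tA}$, $a=\sigma\sigma^\top$ and $\tau=\tau_t=T-t$. Further,
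\[
\theta=\frac d{2\nu},\qquad \gamma_*=\min\Big\{\frac{1-\theta}2,\frac1{2\nu}\Big\}\le\frac14 .
\]
The laws of $X^\star$ and $X^\circ$ on path space are $\cL^\star$ and $\cL^\circ$.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mild solutions}

The following is assumed throughout, except in the appendix.

\begin{assumption}\label{ass}\leavevmode
\begin{itemize}
\item[(i)] Either $D$ is the $d$-dimensional torus, $\Lambda=(-\Delta)^\nu$ with $\nu\in\mathbb N$ and $2\nu>d$, and $E=C(D;\R^k)$; or $D=[0,\pi]$, $d=\nu=1$, $\Lambda=-\partial_\xi^2$ with Dirichlet conditions, and $E$ consists of the continuous $\R^k$-valued functions vanishing at $0$ and $\pi$.
\item[(ii)] $W$ is a cylindrical Wiener process on $H$, and $x_0\in E$.
\item[(iii)] $\sigma:\R^k\to\R^{k\times k}$ is smooth and takes invertible values. The function $\sigma$, its matrix inverse and each of its derivatives are bounded.
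\item[(iv)] $F:[0,T]\times E\to C(D;\R^k)$ is continuous, and Lipschitz in $x$ on bounded sets, uniformly in $t$. The local mild solution of \eqref{spde} in $E$ does not explode on $[0,T]$.
\end{itemize}
\end{assumption}

For $0<\delta<\gamma_*$, let $E_\delta$ be the space of elements of $E$ that are H\"older continuous of order $2\nu\delta$. We use the standard estimates for $O_s=\int_t^sS_{s-u}\Sigma_u\,\df W_u$, where $\Sigma$ is a progressive process of continuous matrix functions. They follow from the Burkholder inequality and factorisation or Kolmogorov's criterion; see \cite{DPZ,Walsh}. For $\delta<(1-\theta)/2$ and large $N$,
\begin{equation}\label{conv}
\E\|O\|^N_{C^\delta([t,t'];E)}\lesssim\sup_{t\le u\le t'}\E\|\Sigma_u\|^N .
\end{equation}
If $\delta<\gamma_*$, the same bound holds for $\E\sup_s\|O_s\|_{E_\delta}^N$. Also, $\E\sup_{s\le t'}\|O_s\|^N\lesssim\int_t^{t'}\E\|\Sigma_u\|^N\df u$. With stopping and Gronwall's lemma, the last bound gives local existence, pathwise uniqueness and continuous dependence on the drift for equations such as \eqref{spde}. Moreover, almost surely
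\begin{equation}\label{reg}
X\in C^\delta([T/2,T];E)\quad\text{and}\quad\sup_{T/2\le t\le T}\|X_t\|_{E_\delta}<\infty\qquad\text{for all }\delta<\gamma_* .
\end{equation}

\subsection{Derivation of the diffusion bridge and guided process}\label{sec:def}

We define $\cL^\star$ as the regular conditional law of $X$ on $C([0,T];E)$ given $X_T=y$. It is determined for $\cL(X_T)$-almost every $y$.

Fix $R>0$, exponents $\gamma,\alpha$ and an integer $m$ such that
\begin{equation}\label{par}
0<\gamma<\alpha<\min\{2\gamma,\gamma_*\},\qquad 3\gamma<1-\theta,\qquad (m+3)\gamma>1 .
\end{equation}
This is always possible. Let $y\in E_\alpha$ and put $y_t=S_\tau y$, $v=x-y_t$ and $a_y=a(y)$.

\paragraph{The linear guiding term} Define the following functions of $\Lambda$:
\[
Q_\tau=\int_0^\tau S_{2u}\,\df u,\qquad M_\tau=S_{2\tau}Q_\tau^{-1},\qquad\Gamma_\tau=S_\tau Q_\tau^{-1},\qquad U_{s,t}=S_{s-t}Q_{\tau_s}Q_{\tau_t}^{-1}\quad(t\le s<T).
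\]
Direct computation gives
\begin{equation}\label{alg}
Q_\tau^{-1}=2\Lambda+M_\tau,\quad \Gamma_\tau(I-S_{2\tau})=2\Lambda S_\tau,\quad\partial_tM_\tau=2\Lambda M_\tau+M_\tau^2,\quad\partial_sU_{s,t}=-(\Lambda+M_{\tau_s})U_{s,t}.
\end{equation}
For $L=I$ and any constant $\sigma$, the drift added in \cite{PMV} is
\[
G(t,x)=\Gamma_\tau(y-S_\tau x)=2\Lambda y_t-M_\tau v .
\]
The curve $y_t$ solves $\dot y_t=Ay_t+G(t,y_t)$. Hence the solution of $\df Z=[AZ+G(s,Z)]\,\df s+\sigma(y)\,\df W$ with $Z_t=x$ is the Gaussian process
\begin{equation}\label{Z}
Z^{t,x}_s=y_s+U_{s,t}(x-y_t)+\int_t^sU_{s,u}\,\sigma(y)\,\df W_u .
\end{equation}
Let $U^{\xi,i}_{s,t}\in E$ be the scalar kernel $U_{s,t}(\cdot,\xi)$ times the $i$-th unit vector. For a map $e(t,x)\in C(D;\R)$ that is polynomial in $x$, define a vector function $\cG e$ and a matrix function $\cH e$ by
\begin{equation}\label{GH}
\begin{split}
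(\cG e)_i(t,x)(\xi)&=\int_t^T\E\,\Df\langle e\rangle(s,Z^{t,x}_s)\big[U^{\xi,i}_{s,t}\big]\,\df s,\\
(\cH e)_{ij}(t,x)(\xi)&=\int_t^T\E\,\Df^2\langle e\rangle(s,Z^{t,x}_s)\big[U^{\xi,i}_{s,t},U^{\xi,j}_{s,t}\big]\,\df s .
\end{split}
\end{equation}
Here $\Df$ is the Fr\'echet derivative in the state variable. Formally these are the gradient and the diagonal of the Hessian of $\int_t^T\E\langle e\rangle(s,Z_s^{t,x})\,\df s$. That integral may diverge, but Section \ref{sec:p1} shows that \eqref{GH} converges whenever we use it.

\paragraph{The corrections} Our first approximation of $\Df_x\log h$ is $p_0=b_t-K_tv$, where
\begin{equation}\label{std}
c_t=a(y_t)^{-1},\qquad b_t=2c_t\Lambda y_t,\qquad K_t=\tfrac12(c_tM_\tau+M_\tau c_t).
\end{equation}
Put $b'=(\partial_t-\Lambda)b$, and let $K'$ have the kernel $(\partial_t-\Lambda_\xi-\Lambda_{\xi'})K_t(\xi,\xi')$. Let $\hat a(x)(\xi)$ be the Taylor polynomial of $a$ of degree $m$ at $y(\xi)$, evaluated at $x(\xi)$. With products taken pointwise in $\xi$, set
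\begin{align}
e_1&=v\cdot\big[b'+K(2\Lambda y_t-a_yb)\big]-\tfrac12v\cdot(K'-Ka_yK)v+\tfrac12\tr\big[(\hat a-a_y)(p_0p_0^\top-K^\Delta)\big],\label{e1}\\
\cN(e)&=\cG e\cdot(\hat ap_0-G)+\tfrac12\cG e\cdot\hat a\,\cG e+\tfrac12\tr\big[(\hat a-a_y)\cH e\big].\label{N}
\end{align}
Starting from $e_0=0$, iterate $e_{j+1}=e_1+\cN(e_j)$. The corrected approximation and its defect are
\begin{equation}\label{pr}
p=p_0+\cG e_m,\qquad r=e_{m+1}-e_m+\tfrac12\tr\big[(a(x)-\hat a)(pp^\top-K^\Delta+\cH e_m)\big].
\end{equation}
Each $e_j$ is a polynomial in $x$. By Wick's formula, the expectations in \eqref{GH} are therefore finite sums of integrals of known kernels.

\paragraph{The guided process} We would like to use the drift $Ax+F+a(x)p$. Since the expansion is accurate only near $y$, we truncate its deviation from $Ax+G$. Put
\[
\kappa=F+a(x)p-G,\qquad\bar\kappa=\kappa\min\{1,R\tau^{\alpha-1}/\|\kappa\|\},\qquad\eta=\sigma(x)^{-1}(\kappa-\bar\kappa).
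\]
The \emph{guided process} and its \emph{weight} are given by
\begin{align}
\df X^\circ_t&=\big[AX^\circ_t+G(t,X^\circ_t)+\bar\kappa(t,X^\circ_t)\big]\df t+\sigma(X^\circ_t)\,\df W^\circ_t,\qquad X^\circ_0=x_0,\label{guided}\\
\Psi_t&=\exp\Big(\int_0^t\big(\langle F,p\rangle+\langle r\rangle\big)\,\df s+\int_0^t\langle\eta,\df W^\circ_s\rangle-\frac12\int_0^t|\eta|^2\,\df s\Big).\label{Psi}
\end{align}
Here $W^\circ$ is a cylindrical Wiener process and the integrands are evaluated at $(s,X^\circ_s)$. Since $\sigma$ is invertible, $W^\circ$ and $\Psi$ are functionals of $X^\circ$.

\section{Main results}\label{sec:main}

\subsection{Limit behavior of the guided process}

\begin{theorem}\label{thm:limit}
Let Assumption \ref{ass} and \eqref{par} hold, and let $y\in E_\alpha$. Then \eqref{guided} has a unique mild solution on $[0,T)$, and
\[
\E\Big[\sup_{t<T}\frac{\|X^\circ_t-y\|^N}{(T-t)^{\alpha N}}\Big]<\infty\qquad\text{for all }N\ge1.
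\]
Almost surely, $\eta(t,X^\circ_t)=0$ for all $t$ close to $T$, and $\Psi_t$ converges to a limit $\Psi_T\in(0,\infty)$.
\end{theorem}

We set $X^\circ_T=y$, so that $\cL^\circ$ is a law on $C([0,T];E)$.

\subsection{Absolute continuity of $\cL^\star$ and $\cL^\circ$}

\begin{theorem}\label{thm:main}
Let Assumption \ref{ass} and \eqref{par} hold. For $\cL(X_T)$-almost every $y$, we have $y\in E_\alpha$ and $\E\Psi_T<\infty$, the laws $\cL^\star$ and $\cL^\circ$ are equivalent on $C([0,T];E)$, and
\[
\frac{\df\cL^\star}{\df\cL^\circ}(X^\circ)=\frac{\Psi_T}{\E\Psi_T}\qquad\text{a.s.}
\]
\end{theorem}

\begin{remark}
If $\sigma$ is constant, then \eqref{alg} gives $e_1=0$, so $p=a^{-1}G$, $r=0$ and $\kappa=F$. If in addition $F$ is bounded and $R$ is large, then $\eta=0$. The drift is then $Ax+F+G$ and $\Psi_T=\exp\int_0^T\langle F,a^{-1}G\rangle\,\df t$. These are the formulas of \cite{PMV} with $L=I$.
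\end{remark}

\subsection{The need for a correction}

For bounded $F$, let $\cL^\flat$ be the law of the process with the linear guiding term,
\[
\df X^\flat_t=\big[AX^\flat_t+F(t,X^\flat_t)+G(t,X^\flat_t)\big]\df t+\sigma(X^\flat_t)\,\df W_t,\qquad X^\flat_0=x_0 .
\]
This process also converges to $y$.

\begin{theorem}\label{thm:sing}
Let Assumption \ref{ass} hold with $d=\nu=k=1$ and $F$ bounded. For $\cL(X_T)$-almost every $y$ the following is true. If $\sigma'(y(\xi))=0$ for all $\xi\in D$, then $\cL^\flat$ and $\cL^\star$ are equivalent. Otherwise they are mutually singular.
\end{theorem}

\subsection{Remarks on assumptions}

The drift enters only through local bounds and non-explosion. No growth condition is needed for the guided process, because $F$ is part of the truncated term. In the proof of Theorem \ref{thm:main}, the condition $(m+3)\gamma>1$ makes the defect $r$ integrable. The condition $3\gamma<1-\theta$ lets the coarse observation be accurate enough while carrying little information.

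The operators allowed in Assumption \ref{ass} are more special than the abstract ones in \cite{PMV}. Theorem \ref{thm:main} therefore does not formally contain their finite-rank theorem, which is treated in Appendix \ref{app}.

\section{A Metropolis--Hastings algorithm}\label{sec:mh}

By pathwise uniqueness, $X^\circ$ and $\Psi_T$ are functions of the driving noise. Algorithm 1 of \cite{PMV}, which uses the preconditioned Crank--Nicolson proposal \cite{CRSW}, can thus be run with \eqref{guided} and \eqref{Psi}. Given the current noise $V$ and a step size $s\in(0,1]$:
\begin{itemize}
\item[1.] Draw an independent cylindrical Wiener process $W$ and set $V'=\sqrt{1-s^2}\,V+sW$.
\item[2.] Solve \eqref{guided} with noise $V'$.
\item[3.] Accept $V'$ with probability $\min\{1,\Psi_T(V')/\Psi_T(V)\}$.
\end{itemize}
Step 1 is reversible for Wiener measure. The chain is therefore reversible for Wiener measure tilted by $\Psi_T/\E\Psi_T$. For $y$ as in Theorem \ref{thm:main}, the path $X^\circ(V)$ has law $\cL^\star$ in stationarity.

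\section{Examples}\label{sec:ex}

\begin{example}[Stochastic Allen--Cahn equation]
Let $d=\nu=k=1$ and $F(x)=\zeta(x-x^3)$ with $\zeta>0$. Since $\sigma$ is bounded, the stochastic convolution stays bounded up to the explosion time. Subtracting it and applying the maximum principle excludes explosion; see also \cite{Cerrai}. Theorem \ref{thm:main} applies with $\gamma=0.15$, $\alpha=0.2$ and $m=4$.
\end{example}

\begin{example}[Bounded reaction]
Let $d=\nu=k=1$, $F(x)=x^2/(1+x^2)$ and $\sigma=2+\tanh$. Then $\sigma'$ has no zeros. For almost every $y$, the bridge is equivalent to $X^\circ$ and singular to $X^\flat$.
\end{example}

\begin{example}[Fourth-order systems]
Let $A=-\Delta^2$ on the torus of dimension $d\le3$, with any number of components and a Lipschitz reaction term. Theorem \ref{thm:main} applies with $\gamma=0.08$, $\alpha=0.1$ and $m=10$.
\end{example}

\section{Proof of Theorem \ref{thm:limit}}\label{sec:p1}

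The argument has three parts:
\begin{itemize}
\item[1.] Bound the propagator $U$ and the stochastic convolutions it generates.
\item[2.] Assign an order in $\tau$ to each polynomial, and show that each iteration gains $\tau^\gamma$.
\item[3.] Apply variation of constants to \eqref{guided}.
\end{itemize}
In the lemmas of this section, $\gamma$ may be \emph{any} number in $(0,\gamma_*)$ and $y\in E_\gamma$. Constants depend on $y$ only through a bound for $\|y\|_{E_\gamma}$.

Let $\phi$ be a Schwartz function on $[0,\infty)$. Poisson summation, with odd reflection in the Dirichlet case, gives for $0<s\le3T$
\begin{equation}\label{kernel}
|\partial_\xi^\mu\phi(s\Lambda)(\xi,\xi')|\lesssim s^{-\theta-|\mu|/2\nu}\big(1+s^{-1/2\nu}|\xi-\xi'|\big)^{-d-2}.
\end{equation}
This applies to $S_s$, $s\Lambda S_s$, $s\Gamma_s$, $sM_s$ and $s^2M_s^2$. In particular these have bounded $\|\cdot\|_\diamond$ norms. The periodic kernel of $S_s$ has mass one, so \eqref{kernel} also gives
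\begin{equation}\label{smooth}
\|S_sy-y\|\lesssim s^\gamma,\qquad\|\partial^\mu S_sy\|\lesssim s^{\gamma-|\mu|/2\nu}\quad(\mu\ne0).
\end{equation}
Suppose $J\in E$ and $\|J-y\|\le s^\gamma$. Then $S_sJ$ obeys the same bounds as $S_sy$. If $\beta$ is $\sigma(S_sJ)^{-1}$ or $a(S_sJ)^{-1}$, the chain rule yields $\|\partial^\mu\beta\|\lesssim s^{\gamma-|\mu|/2\nu}$ for $\mu\neq0$. By \eqref{kernel}, the mean value theorem and Leibniz' rule,
\begin{equation}\label{comm}
\|[\beta,\phi(s\Lambda)]\|_\diamond\lesssim s^\gamma,\qquad\|[\Lambda,\beta]\phi(s\Lambda)\|_\diamond\lesssim s^{\gamma-1}.
\end{equation}
Multiplication by $\beta$ preserves $\dom(\Lambda)$ in both cases of Assumption \ref{ass}(i).

\begin{lemma}\label{lem:U}
\emph{(a)} Let $t<s<T$ and $\rho=\tau_s/\tau_t$. Then $U_{s,t}=\rho\,V_{s,t}S_{(s-t)/2}$ with $\|V_{s,t}\|_\diamond\lesssim1$. In particular,
\[
\|U_{s,t}\|_\diamond\lesssim\rho,\qquad\sup_{\xi,\xi'}|U_{s,t}(\xi,\xi')|\lesssim\rho\,(s-t)^{-\theta}.
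\]
\emph{(b)} Let $0\le\lambda\le1/2$ and $0<\delta<(1-\theta)/2$. For large $N$, uniformly in $t$,
\[
\E\sup_{t\le s<T}\Big(\tau_s^{-\lambda-\delta}\Big\|\int_t^sU_{s,u}\Sigma_u\,\df W_u\Big\|\Big)^N\lesssim\sup_u\E\big(\tau_u^{-\lambda}\|\Sigma_u\|\big)^N .
\]
\end{lemma}

\begin{proof}
(a) If $\rho\le1/2$, then $s-t\ge\tau_t/2$, and $V_{s,t}$ is the product of the bounded operators $\tau_s^{-1}Q_{\tau_s}$ and $\tau_t(2\Lambda+M_{\tau_t})S_{(s-t)/2}$. If $\rho>1/2$, use $Q_{\tau_s}Q_{\tau_t}^{-1}=I-S_{2\tau_s}+Q_{\tau_s}M_{\tau_t}$.

(b) We may assume that the right side is one. Fix $\delta'\in(\delta,(1-\theta)/2)$ and put $t_i=T-2^{-i}\tau_t$ and $O^i_s=\int_{t_i}^sS_{s-u}\Sigma_u\df W_u$. For $s\in[t_i,t_{i+1}]$,
\[
\int_{t_i}^sU_{s,u}\Sigma_u\,\df W_u=O^i_s-\int_{t_i}^sU_{s,u}M_{\tau_u}O^i_u\,\df u .
\]
By \eqref{conv}, the supremum of the norm of this expression has $L^N$ norm $\lesssim\tau_{t_i}^{\lambda+\delta'}$. By (a), the supremum of the full integral over $[t_n,t_{n+1}]$ then has $L^N$ norm
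\[
\lesssim\sum_{i\le n}2^{i-n}\tau_{t_i}^{\lambda+\delta'}\lesssim\tau_{t_n}^{\lambda+\delta'},
\]
because $\lambda+\delta'<1$. Multiply by $\tau_{t_{n+1}}^{-\lambda-\delta}$ and sum over $n$.
\end{proof}

In Section \ref{sec:p2} we need the construction for pairs other than \eqref{std}. Let $T'\le T$. Consider functions $b_t(\xi)$ and kernels $K_t(\xi,\xi')$ of symmetric operators, smooth in all variables for $t<T'$ and vanishing on the boundary in the Dirichlet case. We call $(b,K)$ \emph{admissible for $y$ on $[0,T')$} if, for some constant $C_0$,
\begin{gather}
\|a_yb-2\Lambda y_t\|\le C_0\tau^{2\gamma-1},\qquad\|a_yK-M_\tau\|_\diamond\le C_0\tau^{\gamma-1},\qquad|K(\xi,\xi')|\le C_0\tau^{-1-\theta},\label{A1}\\
\|b'\|\le C_0\tau^{2\gamma-2},\qquad\|a_yK'-M_\tau^2\|_\diamond\le C_0\tau^{\gamma-2}.\label{A2}
\end{gather}
For such a pair, all objects of Section \ref{sec:def} are defined by the same formulas, with upper limit $T'$ in \eqref{GH}. We keep $\tau=T-t$. Constants below may depend on $C_0$, but not otherwise on the pair or on $T'$.

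\begin{lemma}\label{lem:std}
The pair \eqref{std} is admissible for $y$ on $[0,T)$.
\end{lemma}

\begin{proof}
By \eqref{smooth}, $\|a_yc_t-I\|\lesssim\tau^\gamma$, $\|\dot c_t\|\lesssim\tau^{\gamma-1}$ and $\|\partial^\mu\Lambda y_t\|\lesssim\tau^{\gamma-1-|\mu|/2\nu}$. Together with \eqref{kernel} and \eqref{comm} this gives \eqref{A1}. From $\dot y_t=\Lambda y_t$ and \eqref{alg} we get
\[
b'=2(\dot c_t-[\Lambda,c_t])\Lambda y_t,\qquad K'=\tfrac12(P+P^*),\qquad P=c_tM_\tau^2+(\dot c_t-[\Lambda,c_t])M_\tau .
\]
The same bounds now give \eqref{A2}.
\end{proof}

Put $w(t,x)=1+\tau^{-\gamma}\|x-y\|$. A \emph{field} is a Borel map $f$ from $[0,T')\times E$ to the continuous scalar, vector or matrix functions on $D$ that is a continuous polynomial in $x$ of bounded degree. We write $f\in\cV^\lambda$ if there are $C$ and $N$ such that
\begin{align*}
\|\Df^lf(t,x)[h_1,\dots,h_l]\|&\le C\tau^{\lambda-l\gamma}w^N\|h_1\|\,\|h_2\|\cdots\|h_l\|&&(l\ge0),\\
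\|\Df^lf(t,x)[h_1,\dots,h_l]\|_1&\le C\tau^{\lambda-l\gamma}w^N\|h_1\|_1\|h_2\|\cdots\|h_l\|&&(l\ge1).
\end{align*}
The classes decrease as $\lambda$ increases. By Leibniz' rule, $\cV^\lambda\cdot\cV^{\lambda'}\subset\cV^{\lambda+\lambda'}$; in the second bound the $L^1$ norm is put on the factor that contains $h_1$. An operator independent of $x$, with continuous kernel and $\|\cdot\|_\diamond\lesssim\tau^{\lambda'}$, maps $\cV^\lambda$ into $\cV^{\lambda+\lambda'}$. The fields $v$, $x-y$ and $\hat a-a_y$ belong to $\cV^\gamma$.

\begin{lemma}\label{lem:GH}
If $e\in\cV^\lambda$ is scalar and $\lambda>\gamma-2$, then $\cG e\in\cV^{\lambda+1-\gamma}$ and $\cH e\in\cV^\lambda$.
\end{lemma}

\begin{proof}
Abbreviate $U=U_{s,t}$. By \eqref{Z}, \eqref{smooth} and Lemma \ref{lem:U}, $\E\,w(s,Z_s^{t,x})^N\lesssim w(t,x)^N$. For $l\ge1$, the symmetric forms $B^l=\E\,\Df^l\langle e\rangle(s,Z^{t,x}_s)$ therefore satisfy
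\begin{equation}\label{B}
|B^l[h_1,\dots,h_l]|\lesssim\tau_s^{\lambda-l\gamma}\,w(t,x)^N\,\|h_1\|_1\|h_2\|\cdots\|h_l\|.
\end{equation}
Below we omit the factor $w(t,x)^N$ and the norms of the $h_i$.

The integrand of $\Df^l\cG e$ is $B^{l+1}[U^{\xi,i},Uh_1,\dots,Uh_l]$. For the supremum bound we use $\|U^{\xi,i}\|_1\lesssim\rho$. For the $L^1$ bound we integrate against a continuous function $\phi$ with $\|\phi\|\le1$. This turns the first argument into $U\phi$, and we put the $L^1$ norm on $Uh_1$. Both cases give
\[
\int_t^T\rho^{l+1}\tau_s^{\lambda-(l+1)\gamma}\,\df s\lesssim\tau_t^{\lambda+1-\gamma-l\gamma}.
\]
The integral converges because $\lambda+1-\gamma>-1$.

The integrand of $\Df^l\cH e$ is $B^{l+2}[U^{\xi,i},U^{\xi,j},Uh_1,\dots,Uh_l]$. For the supremum bound we use
\[
\|U^{\xi,i}\|_1\|U^{\xi,j}\|\lesssim\rho^2(s-t)^{-\theta}\lesssim\rho^2(s-t)^{2\gamma-1}.
\]
For the $L^1$ bound let $\phi$ be scalar, let $\zeta$ be a scalar white noise on $D$, and let $\zeta^i$ be $\zeta$ times the $i$-th unit vector. Then
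\[
\int_D\phi(\xi)\,B^{l+2}[U^{\xi,i},U^{\xi,j},Uh_1,\dots]\,\df\xi=\E\,B^{l+2}[U(\phi\zeta^i),U\zeta^j,Uh_1,\dots].
\]
The Gaussian field $S_u(\phi\zeta)$ has pointwise variance $\lesssim u^{-\theta}$, and $\|S_u\|_{L^n\to L^\infty}\lesssim u^{-\theta/n}$. Lemma \ref{lem:U}(a) thus gives
\[
\E\|U(\phi\zeta^i)\|^2\lesssim\rho^2(s-t)^{-\theta-2\theta/n}\lesssim\rho^2(s-t)^{2\gamma-1}
\]
for large $n$, since $2\gamma<1-\theta$. We again put the $L^1$ norm on $Uh_1$. Both cases give
\[
\int_t^T(s-t)^{2\gamma-1}\rho^{l+2}\tau_s^{\lambda-(l+2)\gamma}\,\df s\lesssim\tau_t^{\lambda-l\gamma}.
\]
These integrable bounds also justify differentiation under the integral and continuity in $\xi$.
\end{proof}

\begin{lemma}\label{lem:order}
For an admissible pair, $e_{j+1}-e_j\in\cV^{(j+3)\gamma-2}$ for all $j\ge0$. Moreover, $\cG e_m$ and $\hat ap-G$ belong to $\cV^{2\gamma-1}$, and $p\in\cV^{\gamma-1}$. For each $\ell$ there is $C_\ell$ such that, on $\{w\le\ell\}$,
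\begin{equation}\label{tube}
\|\kappa\|\le C_\ell\tau^{2\gamma-1},\qquad|\langle F,p\rangle|\le C_\ell\tau^{\gamma-1},\qquad\|r\|\le C_\ell\tau^{(m+3)\gamma-2}.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{A1}, $p_0\in\cV^{\gamma-1}$ and $K^\Delta\in\cV^{-1-\theta}\subset\cV^{2\gamma-2}$. By \eqref{A1} and \eqref{A2}, $\|K'-Ka_yK\|_\diamond\lesssim\tau^{\gamma-2}$. Each term of \eqref{e1} thus lies in $\cV^{3\gamma-2}$, which is the case $j=0$. Also,
\[
\hat ap_0-G=(\hat a-a_y)p_0+(a_yb-2\Lambda y_t)-(a_yK-M_\tau)v\in\cV^{2\gamma-1}.
\]
Suppose the claim holds up to $j-1$. Then $e_j,e_{j-1}\in\cV^{3\gamma-2}$ and $f=e_j-e_{j-1}\in\cV^{(j+2)\gamma-2}$. We have
\[
e_{j+1}-e_j=\cG f\cdot\big(\hat ap_0-G+\tfrac12\hat a\,\cG(e_j+e_{j-1})\big)+\tfrac12\tr[(\hat a-a_y)\cH f].
\]
By Lemma \ref{lem:GH} both terms lie in $\cV^{(j+3)\gamma-2}$. The same lemma gives the claims on $\cG e_m$, $\hat ap-G$ and $p$, and shows that $pp^\top-K^\Delta+\cH e_m\in\cV^{2\gamma-2}$. Finally, $\|a(x)-\hat a(x)\|\lesssim\|x-y\|^{m+1}$, and $F$ is bounded on $\{w\le\ell\}$. This proves \eqref{tube}.
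\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:limit}]
We argue for any admissible pair. On compact subintervals of $[0,T)$ the drift $G+\bar\kappa$ is locally Lipschitz and of linear growth. Hence there is a unique mild solution up to $T'$. Variation of constants gives
\begin{equation}\label{voc}
X^\circ_t=y_t+U_{t,0}(x_0-y_0)+\int_0^tU_{t,s}\,\bar\kappa\,\df s+\int_0^tU_{t,s}\,\sigma(X^\circ_s)\,\df W^\circ_s .
\end{equation}
The first integral has norm $\lesssim\int_0^t\tau_t\tau_s^{\alpha-2}\df s\lesssim\tau_t^\alpha$. By \eqref{smooth} and Lemma \ref{lem:U},
\begin{equation}\label{mom}
\E\sup_{t<T'}\big(\tau^{-\alpha}\|X_t^\circ-y\|\big)^N\le C,
\end{equation}
with $C$ uniform over bounded subsets of $E_\alpha$ and over all pairs. So $w(t,X^\circ_t)$ is almost surely bounded and \eqref{tube} applies. Since $2\gamma>\alpha$, we have $\eta=0$ on $\{w\le\ell\}$ as soon as $\tau$ is below a constant depending on $\ell$. Since $(m+3)\gamma>1$, the first integral in \eqref{Psi} converges absolutely.
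\end{proof}

\section{Proof of Theorem \ref{thm:main}}\label{sec:p2}

For a path $x$ put $\Xi_{T'}(x,y)=\sup_{t<T'}\tau^{-\gamma}\|x_t-y\|$. Let $\chi_\ell(u)=\min\{1,(\ell+1-u)_+\}$. Throughout, $\varphi$ is a continuous function with values in $[0,1]$ of the path on $[0,t_0]$, for some $t_0<T$. For $y\in E_\alpha$ and an admissible pair on $[0,T')$, define
\[
I_\ell(\varphi;y,b,K)=\E\big[\varphi(X^\circ)\,\chi_\ell(\Xi_{T'}(X^\circ,y))\,\Psi_{T'}\big].
\]
For the pair \eqref{std} on $[0,T)$ we write $I_\ell(\varphi;y)$. As $\ell\to\infty$, this increases to $I_\infty(\varphi;y)=\E[\varphi(X^\circ)\Psi_T]$. By Lemma \ref{lem:stab} below, $I_\ell(\varphi;\cdot)$ is finite and Borel measurable for finite $\ell$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
\emph{Step 1: auxiliary observations.} Let $O'$ and $O''$ be independent copies of $\int_0^\cdot S_{\cdot-u}\df W_u$, independent of $X$. Put $\eps=\eps_n=2^{-n}T$, $T_n=T-\eps$ and
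\[
J_n=S_\eps X_{T_n}+\eps^{-\gamma/2}O'_\eps,\qquad Y_n=S_\eps X_{T_n}+\sigma(S_\eps J_n)\,O''_\eps .
\]
Almost surely $\|O'_\eps\|+\|O''_\eps\|=o(\eps^\delta)$ for every $\delta<(1-\theta)/2$. By \eqref{par} we may take $\delta>\max\{\alpha,3\gamma/2\}$. With \eqref{reg} this gives, almost surely,
\begin{equation}\label{obs}
\|J_n-X_T\|+\|Y_n-X_T\|=o(\eps_n^\gamma),\qquad\sup_n\|Y_n\|_{E_\alpha}<\infty .
\end{equation}
For the second statement we used that $S_\eps X_{T_n}$ and $O''_\eps$ are bounded in $E_\alpha$, and that the H\"older seminorm of $\sigma(S_\eps J_n)$ is $\lesssim\eps^{-\alpha}\|J_n\|$. It follows from \eqref{obs} that
\[
\Xi_n:=\Xi_{T_n}(X,Y_n)\to\Xi:=\Xi_T(X,X_T)<\infty\qquad\text{a.s.}
\]

\emph{Step 2: Bayes' formula.} Both $O'_\eps$ and $O''_\eps$ have law $N(0,Q_\eps)$. Condition on $X$, with $X_{T_n}=x$. Apply the Cameron--Martin theorem first to $J_n$ and then, given $J_n$, to $\sigma(S_\eps J_n)^{-1}Y_n$. The law of $(J_n,Y_n)$ then has density $\exp q_n(x;J,y)$ with respect to its law for $x=0$, where
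\begin{equation}\label{lik}
\begin{gathered}
q_n(x;J,y)=\eps^\gamma\big(\langle\Gamma_\eps x,J\rangle-\tfrac12\langle M_\eps x,x\rangle\big)+\langle\Pi x,y\rangle-\tfrac12\langle\Pi x,S_\eps x\rangle,\\
\Pi=\beta^\top Q_\eps^{-1}\beta S_\eps,\qquad\beta=\sigma(S_\eps J)^{-1}.
\end{gathered}
\end{equation}
For $\ell'\le\ell$ define, with $0/0=0$,
\[
\mathcal A_n(J,y)=\frac{\E\big[\varphi(X)\,\chi_{\ell'}(\Xi_{T_n}(X,y))\exp q_n(X_{T_n};J,y)\big]}{\E\big[\chi_\ell(\Xi_{T_n}(X,y))\exp q_n(X_{T_n};J,y)\big]}\in[0,1].
\]
For continuous $\psi:E\to[0,1]$, Fubini's theorem gives
\begin{equation}\label{bayes}
\E\big[\varphi(X)\chi_{\ell'}(\Xi_n)\psi(Y_n)\big]=\E\big[\mathcal A_n(J_n,Y_n)\chi_\ell(\Xi_n)\psi(Y_n)\big].
\end{equation}

\emph{Step 3: passage to the limit.} Fix an outcome for which \eqref{obs} holds. For large $n$ we have $\|J_n-Y_n\|\le\eps_n^\gamma$. Lemmas \ref{lem:finite} and \ref{lem:lik} then provide pairs $(b^n,K^n)$ such that
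\[
\mathcal A_n(J_n,Y_n)=\frac{I_{\ell'}(\varphi;Y_n,b^n,K^n)}{I_\ell(1;Y_n,b^n,K^n)}.
\]
These pairs satisfy the hypotheses of Lemma \ref{lem:stab}. So the ratio converges to $I_{\ell'}(\varphi;X_T)/I_\ell(1;X_T)$, provided $I_\ell(1;X_T)>0$. The probability that this proviso fails tends to zero as $\ell\to\infty$, because $I_\infty(1;y)>0$ for all $y\in E_\alpha$.

All integrands in \eqref{bayes} lie in $[0,1]$. Letting $n\to\infty$ and then $\ell\to\infty$, we obtain
\[
\E\big[\varphi(X)\chi_{\ell'}(\Xi)\psi(X_T)\big]=\E\Big[\frac{I_{\ell'}(\varphi;X_T)}{I_\infty(1;X_T)}\,\psi(X_T)\Big],
\]
where the ratio is zero if the denominator is infinite. Now let $\ell'\to\infty$. The choice $\varphi=\psi=1$ shows that $I_\infty(1;X_T)<\infty$ almost surely. For general $\varphi$ and $\psi$ we get
\[
\E[\varphi(X)\psi(X_T)]=\E\Big[\frac{I_\infty(\varphi;X_T)}{I_\infty(1;X_T)}\,\psi(X_T)\Big].
\]
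Products $\varphi\psi$ determine probability measures on $C([0,T];E)\times E$. Hence $(\Psi_T/\E\Psi_T)\,\cL^\circ$ is a version of the conditional law of $X$ given $X_T=y$. It is equivalent to $\cL^\circ$ because $\Psi_T>0$.
\end{proof}

\subsection{Supplementary lemmas}

\begin{lemma}\label{lem:finite}
Let $T'<T$ and $y\in E_\alpha$, and let $(b,K)$ be admissible on $[0,T')$. Suppose that $b_t\to\hat b$ in $H$ and $K_t\to\hat K$ strongly as $t\uparrow T'$. Put $\hat q(x)=\langle\hat b,v\rangle-\frac12\langle\hat Kv,v\rangle$ with $v=x-y_{T'}$. There is a constant $c\in(0,\infty)$ such that, for all Borel functions $\Phi\ge0$ of the path on $[0,T']$,
\[
\E\big[\Phi(X)\exp\hat q(X_{T'})\big]=c\,\E\big[\Phi(X^\circ)\Psi_{T'}\big].
\]
\end{lemma}

\begin{proof}
In Steps 1 and 2, coefficients are evaluated at $(t,X_t)$, time integrals run over $[0,T']$, and $\doteq$ means equality up to a deterministic additive constant. Let $e_1^a$ and $\cN^a$ denote \eqref{e1} and \eqref{N} with $a(x)$ in place of $\hat a$. Then \eqref{pr} reads
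\begin{equation}\label{ra}
r=e_1^a+\cN^a(e_m)-e_m .
\end{equation}

\emph{Step 1: the quadratic part.} The process $v_t=X_t-y_t$ is a mild solution of $\df v=(-\Lambda v-2\Lambda y_t+F)\,\df t+\sigma\,\df W$. Let $q_t=\langle b,v\rangle-\frac12\langle Kv,v\rangle$. We apply It\^o's formula to the spectral projections of $v$ and let their rank tend to infinity. This is permitted because $\Lambda b\in H$, $\Lambda K$ is bounded, and $K$ is of trace class with a continuous kernel. The result is
\[
\df q=\langle p_0,F\,\df t+\sigma\,\df W\rangle+\Big(\langle b',v\rangle-\tfrac12\langle K'v,v\rangle-\langle p_0,2\Lambda y_t\rangle-\tfrac12\big\langle\tr[aK^\Delta]\big\rangle\Big)\df t .
\]
Furthermore,
\[
\langle ap_0,p_0\rangle=\langle(a-a_y)p_0,p_0\rangle+\langle a_yb,b\rangle-2\langle Ka_yb,v\rangle+\langle Ka_yKv,v\rangle .
\]
So the term in large brackets equals $\langle e_1^a\rangle-\frac12\langle ap_0,p_0\rangle$ up to a deterministic function of $t$. Integrating and letting $t\uparrow T'$ gives
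\begin{equation}\label{ito1}
\hat q(X_{T'})\doteq\int\langle p_0,F\,\df t+\sigma\,\df W\rangle+\int\big(\langle e^a_1\rangle-\tfrac12\langle ap_0,p_0\rangle\big)\df t .
\end{equation}

\emph{Step 2: the correction.} Fix $s<T'$. For $t<s$ and $z\in E$ put
\[
\phi(t,z)=\E\,\langle e_m\rangle\Big(s,\;y_s+z+\int_t^sU_{s,u}\,\sigma(y)\,\df W_u\Big).
\]
The Hilbert space $\dom(\Lambda)$ embeds in $E$. The map $t\mapsto U_{s,t}$, $t<s$, is smooth with values in the Hilbert--Schmidt operators from $H$ to $\dom(\Lambda)$. Hence $\phi$, which is polynomial in $z$, is of class $C^{1,2}$ on $[0,s)\times\dom(\Lambda)$ and solves
\[
\partial_t\phi=-\frac12\int_D\sum_{i,j}(a_y)_{ij}(\xi)\,\Df^2\phi\big[U^{\xi,i}_{s,t},U^{\xi,j}_{s,t}\big]\,\df\xi .
\]
Testing against eigenfunctions and using $\partial_tU_{s,t}=U_{s,t}(\Lambda+M_\tau)$, we see that $z_t=U_{s,t}v_t$ is an It\^o process in $\dom(\Lambda)$ with
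\[
\df z=U_{s,t}\big[(F-G)\,\df t+\sigma\,\df W\big].
\]
It\^o's formula gives
\[
\df\phi(t,z_t)=\Df\phi[\df z_t]+\frac12\int_D\sum_{i,j}(a-a_y)_{ij}(\xi)\,\Df^2\phi\big[U^{\xi,i}_{s,t},U^{\xi,j}_{s,t}\big]\,\df\xi\,\df t .
\]
As $t\uparrow s$, the operators $U_{s,t}$ tend strongly to the identity on $E$, since they are uniformly bounded and converge on eigenfunctions. Thus $\phi(t,z_t)\to\langle e_m\rangle(s,X_s)$.

Integrate over $t\in[0,s)$ and then over $s\in[0,T')$. After stopping $X$ on leaving a ball, the first-order integrands are bounded and the second-order ones are $O((s-t)^{-\theta})$, by \eqref{B}. The ordinary and stochastic Fubini theorems therefore apply. They give
\begin{equation}\label{ito2}
0\doteq\int\langle\cG e_m,(F-G)\,\df t+\sigma\,\df W\rangle+\int\big\langle\tfrac12\tr[(a-a_y)\cH e_m]-e_m\big\rangle\,\df t .
\end{equation}
Add \eqref{ito1} and \eqref{ito2}, complete the square and use \eqref{ra}:
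\begin{equation}\label{ito3}
\hat q(X_{T'})\doteq\int\langle\sigma^\top p,\df W\rangle-\frac12\int|\sigma^\top p|^2\,\df t+\int\big(\langle F,p\rangle+\langle r\rangle\big)\,\df t .
\end{equation}

\emph{Step 3: change of measure.} The drift in \eqref{guided} equals $Ax+F+\sigma\vartheta$, where $\vartheta=\sigma^\top p-\eta$ is bounded on bounded sets for $t<T'$. Apply Girsanov's theorem up to the exit time from a ball, and let the radius tend to infinity. Since neither equation explodes, the law of $(X,W)$ on $[0,T']$ is that of $(X^\circ,W^\circ+\int_0^\cdot\vartheta\,\df t)$ under the density
\[
\exp\Big(-\int\langle\vartheta,\df W^\circ\rangle-\frac12\int|\vartheta|^2\df t\Big).
\]
Substitute $\df W=\df W^\circ+\vartheta\,\df t$ in \eqref{ito3} and add the logarithm of this density. Since $\sigma^\top p-\vartheta=\eta$, the sum is $\log\Psi_{T'}$ up to a constant.
\end{proof}

\begin{lemma}\label{lem:lik}
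Let $y\in E_\alpha$ and $J\in E$ satisfy $\|J-y\|\le\eps_n^\gamma$. There is a pair $(b^n,K^n)$, admissible for $y$ on $[0,T_n)$, with the following properties. Its constant $C_0$ depends only on a bound for $\|y\|_{E_\alpha}$. It coincides with \eqref{std} for $t\le T-2\eps_n$. It satisfies the hypotheses of Lemma \ref{lem:finite}, and $\hat q-q_n(\cdot\,;J,y)$ is constant.
\end{lemma}

\begin{proof}
The gradient of \eqref{lik} at $y_{T_n}=S_\eps y$ and minus its Hessian are
\[
\hat b=\eps^\gamma\Gamma_\eps(J-S_{2\eps}y)+\Pi^*(y-S_{2\eps}y),\qquad\hat K=\eps^\gamma M_\eps+\Pi^*S_\eps .
\]
By \eqref{alg},
\[
\Pi=a(S_\eps J)^{-1}\Gamma_\eps+\beta^\top\big(2[\Lambda,\beta]+[M_\eps,\beta]\big)S_\eps .
\]
Hence \eqref{comm} and $\|S_\eps J-y\|\lesssim\eps^\gamma$ give $\|a_y\Pi^*-\Gamma_\eps\|_\diamond\lesssim\eps^{\gamma-1}$. Both $J-S_{2\eps}y$ and $y-S_{2\eps}y$ have norm $\lesssim\eps^\gamma$, and $\Gamma_\eps(y-S_{2\eps}y)=2\Lambda y_{T_n}$. Also, the kernel of $S_\eps$ is $O(\eps^{-\theta})$. So $(\hat b,\hat K)$ satisfies \eqref{A1} at $t=T_n$.

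Let $(b,K)$ be the pair \eqref{std}. Choose a smooth $\omega$ with values in $[0,1]$ such that $\omega(t)=0$ for $t\le T-2\eps$, $\omega(T_n)=1$ and $|\dot\omega|\le2/\eps$. Set
\[
b^n_t=b_t+\omega(t)S_{T_n-t}(\hat b-b_{T_n}),\qquad K^n_t=K_t+\omega(t)S_{T_n-t}(\hat K-K_{T_n})S_{T_n-t}.
\]
By Lemma \ref{lem:std}, $\|\hat b-b_{T_n}\|\lesssim\eps^{2\gamma-1}$ and $\|\hat K-K_{T_n}\|_\diamond\lesssim\eps^{\gamma-1}$, and the kernel of $\hat K-K_{T_n}$ is $O(\eps^{-1-\theta})$. Where $\omega\neq0$ we have $\eps\le\tau\le2\eps$, so \eqref{A1} holds. Since $(\partial_t-\Lambda)S_{T_n-t}=0$, the changes in $b'$ and $K'$ are the added terms with $\dot\omega$ in place of $\omega$. This gives \eqref{A2}. The limits as $t\uparrow T_n$ are $\hat b$ and $\hat K$.
\end{proof}

\begin{lemma}\label{lem:stab}
Let $y^n\to y$ in $E$ with $\sup_n\|y^n\|_{E_\alpha}<\infty$, and let $T'_n\to T$ with $T_n'\le T$. Let $(b^n,K^n)$ be admissible for $y^n$ on $[0,T_n')$, with a common constant $C_0$. Suppose that on each $[0,t_1]$, $t_1<T$, it equals the pair \eqref{std} of $y^n$ for large $n$. Then
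\[
I_\ell(\varphi;y^n,b^n,K^n)\to I_\ell(\varphi;y)<\infty .
\]
\end{lemma}

\begin{proof}
Objects belonging to the $n$-th pair carry a superscript $n$.

\emph{Coefficients.} Say that $f^n\to f$ in order $\lambda$ if the bounds defining $\cV^\lambda$ hold uniformly in $n$, and $\Df^lf^n(t,x)\to\Df^lf(t,x)$ for all $l,t,x$, in the operator norm induced by the supremum norms. The bound on the next derivative shows that this convergence persists along $x^n\to x$. It is preserved by products.

For fixed $t$, we have $S_\tau y^n\to S_\tau y$ with all derivatives. So $p_0^n$, $\hat a^n$, $G^n$ and $e_1^n$ converge. By Lemma \ref{lem:U}(b), the variables \eqref{Z} for $y^n$ converge in every $L^N(\Omega;E)$ to those for $y$. Dominated convergence, with the majorants from Lemma \ref{lem:GH}, shows that $\cG$ and $\cH$ preserve convergence. By induction, all $e_j^n$ converge. Therefore $p^n$, $r^n$, $\bar\kappa^n$ and $\eta^n$ converge pointwise. On $[0,t_1]$ they are bounded and Lipschitz on bounded sets, uniformly in $n$.

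\emph{Processes.} Drive all equations by the same $W^\circ$. Continuous dependence on the drift gives $X^{\circ,n}\to X^\circ$ in $C([0,t_1];E)$ in probability, for every $t_1<T$. Hence also $\Psi^n_{t_1}\to\Psi_{t_1}$ in probability. By \eqref{mom},
\[
\E\sup_{t_1\le t<T'_n}\tau^{-\gamma}\|X^{\circ,n}_t-y^n\|\lesssim\tau_{t_1}^{\alpha-\gamma}.
\]
So $\Xi^n:=\Xi_{T'_n}(X^{\circ,n},y^n)\to\Xi_T(X^\circ,y)$ in probability. On $\{\Xi^n\le\ell+1\}$, for $t_1$ close to $T$, \eqref{tube} gives
\[
|\log\Psi^n_{T'_n}-\log\Psi^n_{t_1}|\lesssim\tau_{t_1}^\gamma+\tau_{t_1}^{(m+3)\gamma-1},
\]
uniformly in $n$. The same holds for the limit process. Thus the integrands defining $I_\ell$ converge in probability.

\emph{Uniform integrability.} On $\{\Xi^n\le\ell+1\}$, the weight $\Psi^n_{T_n'}$ is at most a constant times the stochastic exponential of $\int\langle\eta^n\mathbf 1_{\{w^n\le\ell+2\}},\df W^\circ\rangle$. By \eqref{tube} this integrand vanishes for small $\tau$ and is bounded otherwise, uniformly in $n$. So the integrands defining $I_\ell$ are bounded in $L^2$.
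\end{proof}

\section{Proof of Theorem \ref{thm:sing}}\label{sec:p3}

By \eqref{reg} and Theorem \ref{thm:main}, we may assume the following: $y\in E_{\delta'}$ for all $\delta'<1/4$; the laws $\cL^\circ$ and $\cL^\star$ are equivalent; and $\|X^\star_t-y\|=O(\tau^{\delta'})$ almost surely for all such $\delta'$. Formula \eqref{voc} with $F$ in place of $\bar\kappa$ shows that $\sup_t\tau^{-\delta'}\|X^\flat_t-y\|$ has all moments. By \eqref{tube}, the truncation is eventually inactive under both $\cL^\circ$ and $\cL^\flat$.

These two laws are equivalent before time $T$. Their density process is a stochastic exponential, whose bracket is finite at $T$ exactly when
\[
\mathcal E=\int_0^T|a(x_t)p(t,x_t)-G(t,x_t)|^2\,\df t<\infty .
\]
If this holds almost surely under both laws, the density and its inverse have finite limits, and the laws are equivalent. If $\mathcal E=\infty$ almost surely under $\cL^\flat$, the density of $\cL^\circ$ tends to zero under $\cL^\flat$, and the laws are singular.

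For fixed $m$, the fields do not depend on $\gamma$. From now on we use the lemmas of Section \ref{sec:p1}, the classes $\cV^\lambda$ and the function $w$ with $\gamma$ replaced by $\delta=1/5$. Note that $3\delta-1>-1/2$. Put $f=\hat ap-G\in\cV^{2\delta-1}$. Then
\begin{equation}\label{rem}
\|a(x)p-G-f\|\lesssim\tau^{3\delta-1}w^N .
\end{equation}

\emph{Case 1: $\sigma'\circ y=0$.} Then $a$ is constant on the interval $y(D)$, which contains $y_t(D)$ by the maximum principle. So $c_t=a_y^{-1}$ is a constant, $a_yp_0=G$, and the first two terms of \eqref{e1} vanish. Since $a'\circ y=0$, we have $\hat a-a_y\in\cV^{2\delta}$. Thus $e_1\in\cV^{4\delta-2}$, and $e_m\in\cV^{4\delta-2}$ by Lemma \ref{lem:order}. It follows that
\[
f=(\hat a-a_y)p_0+\hat a\,\cG e_m\in\cV^{3\delta-1}.
\]
Hence $\mathcal E<\infty$ under both laws.

\emph{Case 2: $\sigma'\circ y\ne0$.} There is a compact interval $D_0$ of positive length in the interior of $D$ on which $|a'(y)|$ is bounded below. Let $\xi\in D_0$, let $\tau$ be small, and write $Z_t=Z_t^{0,x_0}$. We claim that
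\begin{equation}\label{lower}
\E\big[f(t,Z_t)(\xi)^2\big]\gtrsim\tau^{-1}.
\end{equation}
Let $h_1$ be a fixed smooth bump, centred at $\xi$ and rescaled to width $\eps\sqrt\tau$, with $h_1(\xi)=\|h_1\|=1$. Let $h_2=\sqrt\tau\,S_\tau(\cdot,\xi)$, so that $\|h_2\|\lesssim1$. Since $G$ and $p_0$ are affine,
\[
\Df^2f[h_1,h_2]=\Df\hat a[h_1]\,\Df p[h_2]+\Df\hat a[h_2]\,\Df p[h_1]+\Df^2\hat a[h_1,h_2]\,p+\hat a\,\Df^2\cG e_m[h_1,h_2].
\]
We have $\Df\hat a=a'(y)+O(\tau^\delta w^N)$ and $\Df p=-a_y^{-1}M_\tau+O(\tau^{\delta-1}w^N)$. Evaluate the four terms at $\xi$, up to errors $O(\tau^{\delta-1}w^N)$.
\begin{itemize}
\item The first is $-(a'/a)(y(\xi))\,M_\tau h_2(\xi)$. The spectral bound $M_\tau\ge\tau^{-1}S_{2\tau}$ gives $M_\tau h_2(\xi)\ge\tau^{-1/2}S_{3\tau}(\xi,\xi)\gtrsim\tau^{-1}$.
\item The second is $O(\tau^{-3/2}\|h_1\|_1)=O(\eps/\tau)$, by \eqref{kernel}.
\item The third is within the error, since $\Df^2\hat a=O(w^N)$ and $p\in\cV^{\delta-1}$.
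\item For the fourth, use \eqref{B} with $\lambda=3\delta-2$ and $l=3$, together with $\|U_{s,t}h_1\|\lesssim\rho(s-t)^{-1/2}\|h_1\|_1$. This gives the bound $w^N\|h_1\|_1\int_t^T\tau_s^{-2}\rho^3(s-t)^{-1/2}\df s\lesssim\eps w^N/\tau$.
\end{itemize}
The moments of $w(t,Z_t)$ are bounded. For a sufficiently small fixed $\eps$ we conclude that
\[
|\E\,\Df^2f(t,Z_t)[h_1,h_2](\xi)|\gtrsim\tau^{-1}.
\]

For $t-\tau\le u\le t$ we have $U_{t,u}\ge S_{t-u}/2$ spectrally. So the covariance of $Z_t$ dominates a multiple of $Q_\tau$. The squared Cameron--Martin norms of $h_1$ and $h_2$ are therefore $\lesssim|\partial_\xi h_i|^2+\tau^{-1}|h_i|^2\lesssim\tau^{-1/2}$. For a polynomial $P$, two Gaussian integrations by parts bound $|\E\,\Df^2P(Z_t)[h_1,h_2]|$ by $\sqrt2\,\|P(Z_t)\|_{L^2}$ times the product of the two Cameron--Martin norms. This proves \eqref{lower}.

Drive $X^\flat$ and $Z$ by the same noise. Then
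\[
X^\flat_t-Z_t=\int_0^tU_{t,s}F\,\df s+\int_0^tU_{t,s}\big(\sigma(X^\flat_s)-\sigma(y)\big)\,\df W_s .
\]
By Lemma \ref{lem:U} this is $O(\tau^{2\delta})$ in all moments. Since $\|\Df f\|\lesssim\tau^{\delta-1}w^N$, we obtain from \eqref{rem} that
\[
\Theta_{t,\xi}:=\sqrt\tau\,(ap-G)(t,X_t^\flat)(\xi)=\sqrt\tau\,f(t,Z_t)(\xi)+o(1)
\]
in probability, uniformly in $\xi$.

The Carbery--Wright inequality \cite[Theorem 8]{CW} states that a nonzero polynomial $P$ of degree at most $n$ in a Gaussian vector satisfies $\mathbb P(|P|\le u\|P\|_{L^2})\le Cnu^{1/n}$. The constant is independent of the dimension, so the inequality extends to $Z_t$ by approximation. With \eqref{lower} it gives
\[
\lim_{u\downarrow0}\ \limsup_{t\uparrow T}\ \sup_{\xi\in D_0}\mathbb P(|\Theta_{t,\xi}|\le u)=0 .
\]
We finish as in Jeulin's lemma \cite{Jeulin}. If $\Omega_0$ is an event of positive probability, the last display shows that $\E[\mathbf 1_{\Omega_0}\Theta_{t,\xi}^2]$ is bounded below for $\xi\in D_0$ and $t$ near $T$. Hence
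\[
\E[\mathbf 1_{\Omega_0}\mathcal E]\ge\int_0^T\!\!\int_{D_0}\tau^{-1}\,\E[\mathbf 1_{\Omega_0}\Theta^2_{t,\xi}]\,\df\xi\,\df t=\infty .
\]
So each event $\{\mathcal E\le n\}$ is null, and $\mathcal E=\infty$ almost surely under $\cL^\flat$. \qed

\section{Discussion and future work}

Under Assumption \ref{ass}, a fully observed bridge with multiplicative noise is a reweighted solution of a forward equation with explicit coefficients. Several questions remain.

\paragraph{Exceptional targets and moments} The guided process and its weight exist for every $y\in E_\alpha$. We proved $\E\Psi_T<\infty$ only for almost every $y$, and we have no bounds on higher moments.

\paragraph{Computation} The number of terms in $p$ grows quickly with $m$, and we have not tried to minimise $m$. We have not implemented the sampler or analysed its discretisation.

\paragraph{Other observations and coefficients} The construction uses that $y$ determines $\sigma(X_T)$ and that $\sigma$ is uniformly invertible. Observation on a subdomain, and coefficients such as $\sigma(u)=u$, are not covered.

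\appendix
\section{Finite-rank observations with additive noise}\label{app}

Here we use the setting of \cite[Assumption 2.1]{PMV}. The space $H$ is a Hilbert space, $A$ generates a strongly continuous semigroup, and the noise is $Q^{1/2}\df W$ with $Q_t=\int_0^tS_uQS_u^*\df u$ of trace class. The drift $F$ is bounded and Lipschitz. For bounded $L:H\to\R^k$ put $L_t=LS_t$ and $R_t=LQ_tL^*$. Let $g_y(t,x)$ be the $N(L_\tau x,R_\tau)$ density at $y$. The guided process $X^\circ$ has the additional drift $Q\,\Df_x\log g_y$, and its weight is
\[
\Psi_t=\exp\int_0^t\langle F,\Df_x\log g_y\rangle(s,X_s^\circ)\,\df s .
\]

Assumption 3.3 of \cite{PMV} asks that $h/g_y\to1$ uniformly in $x$. This is restrictive. For $H=\R$, $A=0$ and $F=Q=L=1$, we have $h/g_y=\exp(y-x-\tau/2)$. So the assumption fails, although the condition stated as sufficient in \cite[Lemma 3.6]{PMV} holds. A simple form of the argument of Section \ref{sec:p2} shows that the assumption is not needed.

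\begin{proposition}
In this setting, suppose that $\|R_t^{-1}\|\lesssim t^{-1}$ on $(0,T]$. Then $LX_T$ has the density $g_y(0,x_0)\,\E\Psi_T$. For almost every $y$, the law of $X$ given $LX_T=y$ is equivalent to that of $X^\circ$, with density $\Psi_T/\E\Psi_T$.
\end{proposition}

\begin{proof}
We have $\Df_x\log g_y(t,X_t^\circ)=L_\tau^*z_t$, where $z_t=R_\tau^{-1}(y-L_\tau X_t^\circ)$. The product rule gives, as in the proof of \cite[Lemma 6.1]{PMV},
\[
\df z=-R_\tau^{-1}L_\tau\big(F\,\df t+Q^{1/2}\df W^\circ\big).
\]
The Wiener integral in $z_t$ has variance $\lesssim\tau^{-1}$. It is therefore a Gaussian element of $L^1([0,T];\R^k)$; call its norm $\zeta$. The drift part of $z$ is bounded in $L^1$ by a constant. So $\Psi_t$ converges to a positive limit, and $\sup_t\Psi_t\le\exp(C(1+|y|+\zeta))$. By Fernique's theorem, this bound is integrable with respect to $g_y(0,x_0)\,\df y\otimes\mathbb P$.

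Let $V$ be an independent standard normal vector. Take a bounded measurable function $\varphi$ of the path on $[0,t_0]$, where $t_0<t<T$, and a bounded continuous $\psi$. By \cite[Proposition 2.6]{PMV}, $\E[\varphi(X)g_y(t,X_t)]=g_y(0,x_0)\E[\varphi(X^\circ)\Psi_t]$. Hence
\[
\E\big[\varphi(X)\,\psi(L_\tau X_t+R_\tau^{1/2}V)\big]=\int\psi(y)\,g_y(0,x_0)\,\E[\varphi(X^\circ)\Psi_t]\,\df y .
\]
Let $t\uparrow T$. The left side tends to $\E[\varphi(X)\psi(LX_T)]$, and dominated convergence applies on the right.
\end{proof}

\end{document}
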